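# In-context Ridge Regression with Deep Mamba-2: A Classification and an Exponential Gap to Hybrid Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The state space duality (SSD) layer of Mamba-2 has been modeled as causal linear attention with a learnable mask and no value matrix. One such layer performs one step of gradient descent (GD). What a deep stack can learn has remained open, because every layer also changes the features. We answer this question for stacks whose depth and weight bounds do not grow with the context length. Among all analytic spectral regression algorithms, a stack with a fixed readout can approximate exactly one family: ridge regression followed by one gradient step on the transformed data. No depth suffices for two steps of GD or for one pass of stochastic gradient descent (SGD). Ridge regression to accuracy $\varepsilon$ takes $\Theta(1/\varepsilon)$ layers. A hybrid with linear self-attention approximates each of these algorithms with $O(\log(1/\varepsilon))$ layers. The lower bounds hold for every width, any number of heads and arbitrary bounded masks.

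## 1 Introduction

A common way to study in-context learning (ICL) is to ask which regression algorithms a sequence model can run in its forward pass. For linear self-attention (LSA), many constructions are known (Von Oswald et al., 2023a; Ahn et al., 2023). Less is known about Mamba-2 (Dao & Gu, 2024), or about why adding attention to a state space model can improve ICL (Park et al., 2024).

Anonymous (n.d.) studies these questions with an SSD layer that has a learnable mask and no value matrix. That paper shows that one layer performs one GD step. Its Remark 4.1 observes that the construction does not iterate, since the first layer changes the features, and this motivates its use of SSD ∘ LSA hybrids. But the failure of one construction is not a lower bound. Later layers might undo the change in the features, or make use of it.

In section 4, we show that they can make use of it. A stack of identical SSD layers follows a Cholesky factorization and converges to ridge regression at every context length. We then prove a converse that determines all analytic spectral algorithms such stacks can approximate, and we rule out SGD.

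In section 5, we measure what the value matrix adds. Even for ridge regression, which both architectures can learn, it reduces the required depth exponentially.

Our contributions are the following:

- We classify the analytic spectral algorithms that SSD stacks can approximate, with no restriction on depth. Ridge regression is among them and multi-step GD is not.
- We prove that the error of an SSD stack against one-pass SGD has a positive floor that does not depend on depth.
- We prove that the optimal error of $N$ SSD layers for ridge regression is $\Theta(1/N)$, against $e^{-\Omega(N)}$ for a hybrid.

Throughout, "Mamba-2" refers to the value-free layer of Anonymous (n.d.). A production Mamba-2 block has further projections that can act as a value matrix.

## 2 Related Work

**Transformer and ICL.** Von Oswald et al. (2023a) and Ahn et al. (2023) construct GD and a variant, GD++, that also transforms the features. Vladymyrov et al. (2024) show that such transformations give second-order convergence. These results use bidirectional attention within the context. For causal attention, Ding et al. (2024) show that the standard construction, with frozen features, converges to a suboptimal online algorithm. Von Oswald et al. (2023b) approach ridge regression causally by iterating on extra coordinates, and our hybrid constructions use their idea. These works analyze particular weights or structured families of weights. Our lower bounds cover all bounded weights and all depths.

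**SSM and ICL.** Sushma et al. (2024) and Anonymous (n.d.) construct gradient steps in state space layers. Tong et al. (2026) study gating in a one-layer model with identity values. Known limitations of deep state space models concern memory and retrieval (Cooper et al., 2026; Arda et al., 2026), function composition (Zubić et al., 2026) and group state tracking (Shakerinava et al., 2026). Our obstruction already appears in one-dimensional regression, and width does not remove it. He & Hofmann (2024) find that value matrices can be dropped from full Transformer blocks in practice. We show that this fails in the linear, attention-only setting.

**Mathematical tools.** The link between Cholesky factors and least-squares innovations is classical (Kailath et al., 2000), as are the flows induced by matrix factorizations (Chu & Norris, 1988). Our quantity $\sigma$ is a cross-ratio distortion. That such distortions accumulate under maps of negative Schwarzian derivative is a standard idea in one-dimensional dynamics (de Melo & van Strien, 1993). The main new tool is a companion identity for the labels, eq. (5).

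## 3 Preliminaries

### 3.1 In-context Learning

A prompt has $k\le n$ examples $z_j=(x_j,y_j)\in\mathbb R^{d+1}$, followed by a query $z_{k+1}=(q,0)$. We call $n$ the horizon. The same weights must serve every $k\le n$. Write

$$X=[x_1,\dots,x_k],\qquad y=(y_1,\dots,y_k)^\top,\qquad M=XX^\top,\qquad b=Xy .$$

Anonymous (n.d.) includes a factor $1/n$ in each layer. We remove it by dividing all tokens by $\sqrt n$. Let $\mathcal P(n,\rho)$ be the set of prompts with

$$\|X\|_F\le1,\qquad 0<\|y\|\le1,\qquad \max_j\|x_j\|\le\rho,\qquad 0<\|q\|\le\rho .$$

Tokens of norm at most one in the original units correspond to $\rho=n^{-1/2}$.

We consider two kinds of algorithm.

- A **spectral algorithm** predicts $q^\top\varphi(M)b$, where $\varphi$ is real-analytic on a neighborhood of $[0,1]$. Ridge regression has $\varphi(t)=1/(\lambda+t)$. It is the Bayes predictor under a Gaussian prior and Gaussian noise. GD from zero with nonzero step sizes $\eta_1,\dots,\eta_r$ has $\varphi(t)=(1-\prod_i(1-\eta_it))/t$. Momentum methods and gradient flow are also spectral.
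- **One-pass SGD** predicts $q^\top w_k$, where $w_0=0$ and $w_j=w_{j-1}-\eta x_j(x_j^\top w_{j-1}-y_j)$.

Each of these predictions $\mathsf A$ is bilinear in $(y,q)$, so we measure the error of a model's output $\hat y$ relative to $\|y\|\|q\|$:

$$\operatorname{err}=\lim_{\rho\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\mathcal P(n,\rho)}\frac{|\hat y-\mathsf A|}{\|y\|\,\|q\|}. \tag{1}$$

This asks for accuracy only on long contexts in which no single feature vector dominates.

### 3.2 Linear Self Attention

A causal LSA layer with value matrix $P$ is the map

$$z_i\mapsto z_i+P\sum_{j\le i}z_jz_j^\top Qz_i .$$

A hybrid layer is an SSD layer followed by an LSA layer. Models may use a linear embedding of the tokens and a linear readout of the last token.

### 3.3 Mamba-2

The SSD layer of Anonymous (n.d.), with gates $a_t$, is

$$z_i\mapsto z_i+\sum_{j\le i}L_{ji}\,z_jz_j^\top Sz_i,\qquad L_{ji}=a_{j+1}\cdots a_i. \tag{2}$$

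Our construction uses eq. (2) with all gates equal to one. Our lower bounds hold for a larger class.

> **Definition 3.1** *(Value-free stack).* A value-free stack of depth $N$ has, for each horizon $n$, layers
> $$z_i\mapsto z_i+\sum_{j\le i}z_jz_j^\top S^l_{ji}z_i,\qquad l=0,\dots,N-1 .$$
> The matrix $S^l_{ji}$ may depend on $n$ and on the layer's inputs $Z=(z_1,\dots,z_i)$. For some $\Lambda$ independent of $n$, we require
> $$\|S^l_{ji}(0)\|\le\Lambda,\qquad \|S^l_{ji}(Z)-S^l_{ji}(0)\|\le\Lambda\max_t\|z_t\|\quad\text{when }\max_t\|z_t\|\le1 .$$
> The output $\hat y$ is $-c$ times the final label coordinate of the query. The constant $c\ne0$ is the *gain*.

The bound $\Lambda$ may depend arbitrarily on the depth and the target accuracy. The usual readout conventions are $c=\pm1$.

The definition includes arbitrary bounded masks and sums of heads. It also includes the selective gates $a_t=\exp(-A\operatorname{softplus}(w^\top z_t+w_0))$ with fixed $A\ge0$, $w$ and $w_0$. Indeed, $\log\operatorname{softplus}$ is 1-Lipschitz, so $L_{ji}(Z)=L_{ji}(0)^{\exp\delta}$ with $|\delta|\le\|w\|\max_t\|z_t\|$. This expression is $(1/e)$-Lipschitz in $\delta$.

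Extra width does not enlarge the class. If tokens are embedded by a matrix $E$, the wide stack equals $E$ applied to the narrow stack with matrices $E^\top S^l_{ji}E$. A linear readout is then a functional of the original $d+1$ coordinates. Taking $X=0$ and $y\to0$ shows that its feature part must vanish if the error is finite.

## 4 Deep Mamba-2

For $\theta>-1$ and $h\in\mathbb R$, define

$$\psi_{\theta,h}(t)=\frac{\theta}{1+\theta t}+\frac{h}{(1+\theta t)^2}.$$

Here $\psi_{0,h}$ is one GD step, and $\psi_{1/\lambda,0}$ is ridge regression.

### 4.1 Deep Mamba-2 Performs Ridge Regression

**Theorem 4.1** (Deep Mamba-2 performs ridge regression). *Take all gates equal to one and $c=1$. Apply $N$ SSD layers with $S=-(\theta/N)\operatorname{diag}(I_d,0)$, and then one with $S=-h\operatorname{diag}(I_d,0)$. There is $C=C(\theta,h)$ such that, whenever $N^{-1}+\rho^2\le1/C$,*

$$|\hat y-q^\top\psi_{\theta,h}(M)b|\le C(N^{-1}+\rho^2)\,\|y\|\|q\|$$

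*for all $d$, all $n$ and all prompts in $\mathcal P(n,\rho)$.*

*Proof sketch.* Full proofs are in section A. Let $H$ be the Gram matrix of the features, and let $R(\tau)$ be the Cholesky factor of $I+\tau H$. Up to a small diagonal term, the layers are Euler steps along the curve $ZR(\tau)^{-1}$. On this curve, each label is replaced by its normalized residual under ridge regression on the preceding examples. $\square$

### 4.2 Deep Mamba-2 Performs Neither Multi-step GD nor SGD

**Theorem 4.2** (Classification). *Fix $d\ge1$ and a spectral algorithm $\varphi$.*

1. *Value-free stacks of a fixed gain $c$ can make the error arbitrarily small if and only if $\varphi=c\,\psi_{\theta,h}$ for some $\theta>-1$ and $h\in\mathbb R$.*
2. *Value-free stacks whose gains vary but stay bounded away from zero can do so if and only if $\varphi$ is affine or is a multiple of some $\psi_{\theta,h}$.*

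GD with $r$ steps has a polynomial $\varphi$ of degree $r-1$. So with a fixed gain, no depth approximates $r\ge2$ steps. Letting the gain tend to infinity adds $r=2$, but it adds neither $r\ge3$ nor gradient flow.

*Proof sketch.* Ramsey's theorem gives many positions on which every mask is nearly constant. On prompts supported there, the stack reduces to a recursion for a feature profile $G_l$ and a label profile $u_l$:

$$G_{l+1}=v_lG_l,\qquad u_{l+1}=u_l-h_lG_lJ_l,\qquad v_l=1-h_lF_l. \tag{3}$$

Here the $h_l$ are real numbers, $F_l(t)=\int_0^tG_l^2$, $J_l(t)=\int_0^tG_lu_l$ and $G_0=1$. Define

$$\sigma_l=\frac{F_l}{tG_l}-1,\qquad Y_l=\frac{F_lu_l}{G_l}-J_l,\qquad p_l=(1-v_l)^2,\qquad \mu_l=1+\frac{p_l}{3v_l}.$$

These satisfy the exact identities

$$1+\sigma_{l+1}=\mu_l(1+\sigma_l), \tag{4}$$

$$Y_{l+1}(t)=\mu_l(t)Y_l(t)+\frac16\int_0^tY_l\,dp_l. \tag{5}$$

Near $t=0$ we have $\mu_l\ge1$ and $dp_l\ge0$, whatever the sign of $h_l$. Later layers therefore cannot cancel the effect of earlier ones on $\sigma$ and $Y$.

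By eq. (5), any two substantial steps make the prediction depend on the order of the examples. A spectral algorithm ignores order, so at most one substantial step survives in the limit. The small steps before it give ridge regression, and those after it must have no net effect. $\square$

**Theorem 4.3** (No depth performs SGD). *For all $\eta,c_0>0$ there is $\varepsilon_0>0$ such that every value-free stack with $|c|\ge c_0$ has error at least $\varepsilon_0$ against one-pass SGD.*

*Proof sketch.* To leading order, eqs. (4) and (5) involve the same function $\sum_lp_l$. The response to constant labels therefore determines the response to labels that increase linearly along the context. SGD violates this relation. $\square$

**Remark 4.1.** For $d\ge2$, all our lower bounds hold even when the labels are noiseless, that is, $y_j=w^\top x_j$.

**Remark 4.2.** It matters that the query can occur at any position. If $k=n$ always, take $a_{n+1}=A$, all other gates equal to one, and $S=-(\eta/A)\operatorname{diag}(I_d,0)$. As $A\to\infty$ the context freezes and the query runs GD. Theorem 4.2 shows that no choice of masks achieves this at all context lengths at once.

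## 5 Hybrid Mamba Is Exponentially Shallower

**Theorem 5.1** (Hybrid upper bounds). *Every spectral algorithm, and one-pass SGD, is approximated to error $\varepsilon$ by a hybrid of width at most $2d+2$ and depth $O(\log(1/\varepsilon))$. The readout is a single coordinate, and the implied constant depends only on $\varphi$ or $\eta$.*

The value matrix keeps the features fixed while the layers evaluate a polynomial in spare coordinates. Without it, the rate in Theorem 4.1 cannot be improved.

**Theorem 5.2** (Exponential gap for ridge regression). *Fix $\lambda>0$ and $0<c_0\le1$. As $\varepsilon\to0$, the least depth of a value-free stack with $|c|\ge c_0$ and error at most $\varepsilon$ against ridge regression is $\Theta(1/\varepsilon)$. The constants depend only on $\lambda$ and $c_0$. A hybrid of depth $N$ achieves error at most $\lambda^{-1}(1+\lambda)^{-N}$.*

*Proof sketch.* Ridge regression has $\sigma=0$. Accuracy $\varepsilon$ and eq. (4) then force $\sum_l(1-v_l)^2=O(\varepsilon)$. But $\prod_lv_l$ must stay away from one, so $\sum_l|1-v_l|=\Omega(1)$. Cauchy–Schwarz gives $N=\Omega(1/\varepsilon)$. $\square$

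**Discussion.** The gap comes from the value matrix alone, since the SSD sublayers in Theorem 5.1 are idle. We claim no separation between hybrids and pure LSA. The lower bounds are worst-case and asymptotic in the horizon. They use the relative error of eq. (1), weights bounded independently of $n$, and gains bounded away from zero. We leave open what happens without these three conditions.

## 6 Conclusion

The change in the features caused by an SSD layer determines what a deep stack can learn. Small steps accumulate into ridge regression, so depth does help, and it leads to the Bayes predictor. Each step also leaves a second-order distortion that no later layer can remove. This distortion excludes multi-step GD and SGD, and it limits the convergence to ridge regression to the rate $1/N$. A value matrix removes both restrictions.

## References

- Ahn, Cheng, Daneshmand, Sra (2023). Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS.
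- Anonymous (n.d.). In-context stochastic gradient descent with hybrid Mamba-2 and linear self-attention. Manuscript.
- Arda, Cayci, Eryilmaz (2026). A comparative analysis of attention versus state-space models for in-context learning. arXiv:2609.32341.
- Chu, Norris (1988). Isospectral flows and abstract matrix factorizations. SIAM J. Numer. Anal.
- Cooper, Diakonikolas, Ma, Sala (2026). Expressivity-efficiency tradeoffs for hybrid sequence models. arXiv:2603.08859.
- Dao, Gu (2024). Transformers are SSMs. ICML.
- de Melo, van Strien (1993). *One-Dimensional Dynamics*. Springer.
- Ding, Levinboim, Wu, Goodman, Soricut (2024). CausalLM is not optimal for in-context learning. ICLR.
- He, Hofmann (2024). Simplifying Transformer blocks. ICLR.
- Kailath, Sayed, Hassibi (2000). *Linear Estimation*. Prentice Hall.
- Park et al. (2024). Can Mamba learn how to learn? ICML.
- Shakerinava, Khavari, Ravanbakhsh, Chandar (2026). The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959.
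- Sushma et al. (2024). State-space models can learn in-context by gradient descent. Preprint.
- Tong et al. (2026). On the importance of gating: memorization vs. in-context learning in state space models. arXiv:2609.16540.
- Trefethen (2013). *Approximation Theory and Approximation Practice*. SIAM.
- Vladymyrov, Von Oswald, Sandler, Ge (2024). Linear Transformers are versatile in-context learners. NeurIPS.
- Von Oswald et al. (2023a). Transformers learn in-context by gradient descent. ICML.
- Von Oswald et al. (2023b). Uncovering mesa-optimization algorithms in Transformers. arXiv:2309.05858.
- Zubić, Li, Wang, Scaramuzza (2026). On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501.

# A Appendix

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They never depend on the depth or the weights. We write $\gamma=1/c$, and $\int f$ for the function $t\mapsto\int_0^tf$.

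## A.1 Proof of Theorem 4.1

**The exact flow.** Let $Z$ be the token matrix, $\bar X=[X,q]$ and $H=\bar X^\top\bar X$. Since $\theta>-1$ and $\|H\|\le1+\rho^2$, for small $\rho$ we have $I+\tau H\succeq\kappa I$ for all $\tau$ between $0$ and $\theta$. Write $I+\tau H=R^\top R$, with $R=R(\tau)$ upper triangular with positive diagonal. Set $Z(\tau)=ZR^{-1}$.

Let $\mathcal U$ take the upper triangular part of a matrix and halve its diagonal. The matrix $R'R^{-1}$ is upper triangular, and

$$R'R^{-1}+(R'R^{-1})^\top=R^{-\top}HR^{-1}=\bar X(\tau)^\top\bar X(\tau).$$

Hence

$$Z'(\tau)=-Z(\tau)\,\mathcal U\big(\bar X(\tau)^\top\bar X(\tau)\big). \tag{6}$$

The leading $k\times k$ block of $R$ is the Cholesky factor of $I+\tau X^\top X$. Therefore

$$\sum_{j\le k}x_j(\tau)y_j(\tau)=X(I+\tau X^\top X)^{-1}y=(I+\tau M)^{-1}b. \tag{7}$$

By block elimination, the last column of $R^{-1}$ is $\nu\,(-\tau(I+\tau X^\top X)^{-1}X^\top q,\ 1)$, where

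$$\nu=(1+\tau q^\top(I+\tau M)^{-1}q)^{-1/2}=1+O(\rho^2).$$

So the query token is

$$z_{k+1}(\tau)=\nu\,\big((I+\tau M)^{-1}q,\ -\tau b^\top(I+\tau M)^{-1}q\big). \tag{8}$$

Apply the last layer, with step $h$, to $Z(\theta)$. By eqs. (7) and (8), the label of the query becomes $-q^\top\psi_{\theta,h}(M)b+O(\rho^2\|y\|\|q\|)$.

**Discretization.** Divide the label row by $\|y\|$ and the last column by $\|q\|$, and call the result $W$. Equation (6) is linear in the label row. The last column affects no other column, and it enters its own equation linearly except in the diagonal term, which acquires the factor $\|q\|^2\le1$.

Triangular truncation contracts the Frobenius norm. So $W$ follows a cubic vector field that is bounded and Lipschitz on Frobenius balls, uniformly in $d$, $k$ and the prompt. Its trajectory stays in a ball of radius $C$, by $\|R^{-1}\|\le C$ and eq. (8).

Suppose the layer iterates have so far stayed within distance one of this ball. Each layer then multiplies each feature vector by a matrix of norm at most $1+C/N$, so all feature vectors have norm at most $C\rho$. A layer differs from an Euler step of eq. (6), of size $\theta/N$, only by half of the diagonal term. This difference is $O(\rho^2/N)$. The distance $e_l$ from the exact trajectory thus satisfies

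$$e_{l+1}\le(1+C/N)e_l+C/N^2+C\rho^2/N,\qquad e_0=0 .$$

Hence $e_l\le C(N^{-1}+\rho^2)\le1$, which closes the induction. The last layer is Lipschitz in the same variables. $\square$

## A.2 Reduction to a Scalar Recursion

A *chain* is the recursion (3) with given steps $h_0,\dots,h_{N-1}$. We say that it *approximates a kernel $K$ with error $e$* if, for every continuous initial profile $u_0=f$,

$$\Big|u_N(t)-f(t)-\int_0^tK(t,s)f(s)\,ds\Big|\le e\|f\|_\infty\qquad(0\le t\le\tfrac12).$$

Note that $f=1$ gives $u_l=G_l$. Put $\chi(t,s)=\varphi(t)$ for a spectral algorithm and $\chi(t,s)=\eta e^{-\eta(t-s)}$ for SGD.

**Lemma A.1.** *If a value-free stack of depth $N$ has error at most $\varepsilon$, then some chain of length $N$ approximates $-\gamma\chi$ with error $|\gamma|\varepsilon$. For $d\ge2$, accuracy on noiseless prompts suffices.*

*Proof.* Ramsey's theorem says that, given $m$ and a finite set of colors, every coloring of the pairs of a large enough set has $m+1$ points whose pairs all share one color. Color a pair $j<i$ by the nearest point to $(S^l_{ji}(0))_{l<N}$ in a finite $1/m$-net. For each $m$, choose a horizon $n_m$ so large that:

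- there are monochromatic positions $i_1<\dots<i_{m+1}\le n_m+1$;
- the supremum in eq. (1) over $\mathcal P(n_m,2m^{-1/2})$ is at most $\varepsilon+o(1)$ as $m\to\infty$.

Along a subsequence, the colors converge to a tuple $(S^l)_{l<N}$. Set $h_l=-(S^l)_{11}$.

Let $\mathbf e_i$ be the standard basis vectors. Put $\xi=\mathbf e_{d+1}$ if $d=1$, and $\xi=\mathbf e_2+\mathbf e_{d+1}$ otherwise. Fix $0<t\le1/2$ and $f$. We may assume that $f$ is not identically zero on $[0,t]$. Take $0<\delta\le1/\|f\|_\infty$ and $r=\lfloor tm\rfloor$.

Place $m^{-1/2}(\mathbf e_1+\delta f(a/m)\xi)$ at position $i_a$ for each $a\le r$. Place the query $m^{-1/2}\mathbf e_1$ at $i_{r+1}$, and zeros at the remaining earlier positions. For large $m$ this prompt lies in $\mathcal P(n_m,2m^{-1/2})$. For $d\ge2$ it is noiseless, with $w=\mathbf e_2$.

Zero tokens stay zero and affect nothing. Multiply the other tokens by $\sqrt m$. By induction on $l$, they are bounded uniformly in $m$, the diagonal terms are $O(1/m)$, and the off-diagonal matrices tend to $S^l$. The sums are Riemann sums, so the context converges uniformly to the profiles

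$$\zeta_0(s)=\mathbf e_1+\delta f(s)\xi,\qquad \zeta_{l+1}(s)=\Big(I+\Big(\int_0^s\zeta_l\zeta_l^\top\Big)S^l\Big)\zeta_l(s).$$

Let $\Pi$ be the ordered product of these $N$ matrices at $s=t$. The rescaled query converges to

$$\Pi\mathbf e_1=\zeta_N(t)-\delta f(t)\Pi\xi .$$

Expanding the recursion in $\delta$ gives

$$\zeta_l=(G_l+O(\delta))\,\mathbf e_1+(\delta u_l+O(\delta^2))\,\xi,$$

with $G_l,u_l$ as in eq. (3). The last row of $\int\zeta_l\zeta_l^\top$ is $O(\delta)$, so the last coordinate of $\Pi\xi$ is $1+O(\delta)$. The limiting label of the query is therefore $\delta(u_N(t)-f(t))+O(\delta^2)$.

In the same limit, $\sqrt m\,\mathsf A$ equals $\delta\int_0^t\chi(t,s)f(s)\,ds+o(\delta)$. For a spectral algorithm this holds because $M$ tends to $t\mathbf e_1\mathbf e_1^\top+O(\delta)$ and $b$ tends to $\delta(\int_0^tf)\mathbf e_1+O(\delta^2)$. For SGD, the term linear in $\delta$ is $(\delta\eta/m)\sum_{a\le r}(1-\eta/m)^{r-a}f(a/m)$, and the remainder is $O(\delta^2)$ uniformly in $m$.

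Finally, $\|y\|\le\delta\|f\|_\infty$ and $\|q\|=m^{-1/2}$. Let $m\to\infty$ in the error bound, divide by $\delta$, and let $\delta\to0$. $\square$

## A.3 The Positivity Identities

For any continuous pair $(G,u)$ with $G>0$ and $G(0)=1$, define $F,J,\sigma,Y$ as in section 4.2, with $\sigma(0)=0$. Direct differentiation gives

$$\Big(\frac1F\Big)'=-\frac1{t^2(1+\sigma)^2},\qquad \Big(\frac JF\Big)'=\frac{Y}{t^2(1+\sigma)^2}. \tag{9}$$

**Lemma A.2.** *Apply one step of eq. (3) to such a pair, and suppose that $v>0$ on $[0,T]$. Then eqs. (4) and (5) hold on $[0,T]$, and $p$ and $\mu$ are nondecreasing there.*

*Proof.* Mark the new quantities by $+$. We have $\mu v=(1+v+v^2)/3$ and $dv=-h\,dF$. Thus $F_+=\int v^2\,dF=\mu vF$, which gives eq. (4).

Put $w=u/G$. Then $dJ=w\,dF$ and $dJ_+=v\,dJ+vJ\,dv$. Also

$$Y_+=\mu F(w-hJ)-J_+=\mu Y+(\mu vJ-J_+).$$

The bracket vanishes at $t=0$, and its differential is

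$$\frac{(1-v)^2}{3}\,dJ+\frac{1-v}{3}J\,dv=\frac{h^2F}{3}(Fw-J)\,dF=\frac16Y\,dp .$$

This proves eq. (5). Finally, $v$ moves monotonically away from $1$, so $p$ and $\mu=(v+1+v^{-1})/3$ are nondecreasing. $\square$

Call a chain *regular on $[0,T]$* if $|G_N-1|\le1/50$ there. Then all $v_l$ are positive, because $v_l(0)=1$ and their product $G_N$ has no zero. Also $\sigma_N\le1.02^2/0.98-1<1/6$. Equation (4) gives $\sum_l(\mu_l-1)\le\sigma_N$, and hence

$$0\le\sigma_l\le\sigma_N,\qquad \tfrac12\le v_l\le2,\qquad \sum_lp_l\le6\sigma_N. \tag{10}$$

Write eq. (5) as $Y_{l+1}=(I+V_l)Y_l$. For $t\le T$, the operator $V_l$ on $C[0,t]$ has norm at most $(2/3+1/6)p_l(t)\le p_l(t)$.

## A.4 A Test Inequality

For a pair $(G,u)$, define

$$D(t)=Y(t)-t^2-\tfrac32t^2\sigma(t)+\int_0^ts\,\sigma(s)\,ds .$$

For a kernel $K$, let $\sigma^K$ and $D^K$ be the quantities of the pair

$$G(t)=1+\int_0^tK(t,s)\,ds,\qquad u(t)=2t+\int_0^t2sK(t,s)\,ds .$$

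**Lemma A.3.** *Suppose that a chain approximates $K$ with error $e\le1/100$. Let $t\le1/2$ and $t\|K\|_\infty\le1/100$. Then the chain is regular on $[0,t]$ and, with an absolute constant $C$,*

$$|\sigma_N(t)-\sigma^K(t)|\le Ce,\qquad |D^K(t)|\le Ct^2|\sigma^K(t)|^{3/2}+Ce. \tag{11}$$

*Proof.* Regularity follows by taking $f=1$. Now take $f(s)=2s$, so that $Y_0(s)=s^2$. Put $p=\sum_lp_l$. By eq. (10), $|1/v_l-1|\le2\sqrt p$. So throughout $[0,t]$,

$$\sum_l(\mu_l-1)=\sigma_N+O(\sigma_N^2),\qquad p=3\sigma_N+O(\sigma_N^{3/2}).$$

Since $\sum_l\|V_l\|\le6\sigma_N(t)\le1$, expanding $\prod_l(I+V_l)$ to first order and integrating by parts gives

$$Y_N(t)=t^2+t^2\sigma_N(t)+\frac16\Big(t^2p(t)-2\int_0^tsp(s)\,ds\Big)+O(t^2\sigma_N(t)^2).$$

Substitute for $p$ and use that $\sigma_N$ is nondecreasing. The pair $(G_N,u_N)$ then satisfies $|D(t)|\le Ct^2\sigma_N(t)^{3/2}$.

On the set where $|G-1|\le1/50$ and $|u|\le3$, both $\sigma$ and $D$ are Lipschitz functions of $(G,u)$ in the supremum norm. Both pairs lie in this set, and they differ by at most $2e$. This proves eq. (11). $\square$

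**Lemma A.4.** *Let $K$ be analytic near $(0,0)$.*

1. *The derivative of $K\mapsto D^K$ at $K=0$ sends $t^a$ to $\dfrac{a(a-1)}{2(a+2)(a+3)}t^{a+3}$, and it sends $s$ to $t^4/8$.*
2. *$\sigma^K=O(t^2)$ and $D^K=\frac18\partial_sK(0,0)\,t^4+O(t^5)$.*
3. *If $K=k_0+k_1t+k_2t^2+\cdots$ does not depend on $s$, then $D^K=\frac1{20}(k_2-3k_0k_1+2k_0^3)\,t^5+O(t^6)$.*

*Proof.* For $G=1+g$ and $u=2t+r$, the linear terms of $\sigma$ and $Y$ are

$$\delta\sigma=\frac2t\int g-g,\qquad \delta Y=4t\int g+tr-2t^2g-\int r-2\int sg .$$

For $K=t^a$, we have $g=t^{a+1}$ and $r=t^{a+2}$. This gives

$$\delta\sigma=-\frac a{a+2}t^{a+1},\qquad \delta Y=\Big(\frac4{a+2}-1-\frac3{a+3}\Big)t^{a+3}.$$

For $K=s$, we have $g=t^2/2$ and $r=2t^3/3$. This gives $\delta\sigma=-t^2/6$ and $\delta Y=-t^4/12$. Substituting in $D$ proves part 1.

Give the Taylor coefficient of $t^as^b$ in $K$ the weight $a+b+1$. Rescaling $t$ shows that the coefficients of $t^j$ in $\sigma^K$ and of $t^{j+2}$ in $D^K$ are homogeneous polynomials of weight $j$.

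A constant kernel $k_0$ is realized exactly by a chain of length one. Lemma A.2 gives

$$\sigma=\frac{k_0^2t^2}{3(1+k_0t)},\qquad Y=t^2(1+\sigma)+\frac{k_0^2t^4}{12},\qquad D=\frac{k_0^3t^5}{10}+O(t^6).$$

Together with part 1, this proves part 2. It also determines every coefficient in part 3 except that of $k_0k_1$.

To find that coefficient, we record the following for any $\theta$ and $f$, wherever $1+\theta t>0$:

$$G=\frac1{1+\theta t},\quad u=f-\frac{\theta\int f}{1+\theta t}
\quad\Longrightarrow\quad
F=\frac t{1+\theta t},\quad J=\frac{\int f}{1+\theta t},\quad \sigma=0,\quad Y=tf-\int f. \tag{12}$$

So $K=-1/(1+t)$ has $D^K=0$. Its coefficients $(k_0,k_1,k_2)=(-1,1,-1)$ force the value $-3/20$. $\square$

## A.5 Proof of Theorem 4.2

**Lemma A.5** (Rigidity). *Let $\psi$ be continuous. Suppose that a sequence of chains, of any lengths, approximates $K(t,s)=-\psi(t)$ with errors tending to zero. Then there are real $\theta,h$ such that $\psi(t)=\theta/(1+\theta t)+h/(1+\theta t)^2$ for all small $t$.*

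*Proof.* Choose $0<T\le1/2$ with $T\|\psi\|_\infty\le1/100$. The chains are eventually regular on $[0,T]$. Their outputs converge uniformly to

$$G_\infty=1-t\psi,\qquad u_\infty=f-\psi\int f .$$

Hence $\sigma_N\to\sigma_\infty$ and $Y_N\to Y_\infty$ uniformly. The function $\sigma_\infty$ is continuous and vanishes at $0$.

**Step 1: each layer acts comparably at all interior points.** By eq. (9),

$$\frac1{F_l(t)}=\frac1{F_l(T)}+\int_t^T\frac{ds}{s^2(1+\sigma_l(s))^2}. \tag{13}$$

Let $I\subset(0,T)$ be a compact interval. For $t\in I$, the integral lies between two positive constants that depend only on $I$ and $T$. So $F_l(t)\le C_IF_l(t')$ for $t,t'\in I$. Since $p_l'=2h_l^2F_l^3/(t^2(1+\sigma_l)^2)$, we obtain

$$p_l'(t)\le C_I\,p_l'(t')\qquad(t,t'\in I). \tag{14}$$

Put $t_1=T/2$, $t_2=3T/4$ and $\omega_l=p_l'(t_1)$.

**Step 2: all but one layer are negligible in eqs. (4) and (5).** Fix a smooth nonzero function $B\ge0$ with compact support in $(0,T/4)$. Use the labels

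$$f(t)=\frac{d}{dt}\Big(-t\int_t^T\frac{B(s)}{s^2}\,ds\Big).$$

Then $Y_0=tf-\int f=B$. Both $f$ and $\int f$ vanish on $[T/4,T]$. So $u_\infty=0$ and $Y_\infty$ is constant on that interval, and therefore $Y_N(t_2)-Y_N(t_1)\to0$.

By eq. (5) and induction, $Y_l\ge B$ everywhere and $Y_l$ is nondecreasing on $[T/4,T]$. Using eq. (14) as well,

$$Y_l(t_1)\ge\frac16\sum_{i<l}\int_0^{t_1}B\,dp_i\ge\kappa\sum_{i<l}\omega_i,$$

$$Y_{l+1}(t_2)-Y_{l+1}(t_1)\ge Y_l(t_2)-Y_l(t_1)+\kappa\,\omega_lY_l(t_1).$$

Summing over $l$ shows that $\sum_{i<l}\omega_i\omega_l\to0$. In each chain, let $j$ be an index that maximizes $\omega_j$. Then

$$\Big(\sum_{l\ne j}\omega_l\Big)^2\le\sum_i\omega_i\sum_{l\ne i}\omega_l\to0 .$$

For any $0<a<t_1$, eqs. (10) and (14) give

$$\sum_{l\ne j}p_l(t_1)\le6\sigma_N(a)+C_a\sum_{l\ne j}\omega_l .$$

Take the limit superior along the sequence, and then let $a\to0$. We get $\sum_{l\ne j}p_l(t_1)\to0$. By eq. (4) and $\|V_l\|\le p_l(t_1)$, it follows that, uniformly on $[0,t_1]$,

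$$\sigma_j\to0,\qquad \mu_j\to1+\sigma_\infty,\qquad (I+V_j)B\to Y_\infty. \tag{15}$$

**Step 3: the remaining layer.** By eq. (13), $1/F_j(t_1)\ge\kappa$. Pass to a subsequence on which $v_j(t_1)$ converges and

$$1/F_j(t_1)-1/t_1\to\theta\in(-1/t_1,\infty].$$

By eqs. (9) and (15), $1/F_j(t)-1/F_j(t_1)\to1/t-1/t_1$ for each $t\in(0,t_1]$.

If $\theta$ is finite, then $F_j\to t/(1+\theta t)$ and $h_j=(1-v_j(t_1))/F_j(t_1)$ converges to some $h$. Hence

$$v_j\to v=1-\frac{ht}{1+\theta t}. \tag{16}$$

If $\theta=\infty$, then $F_j(t)/F_j(t_1)\to1$, so $v_j$ converges to a constant on $(0,t_1]$. This constant is $1$, by eq. (15) and $\sigma_\infty(0)=0$. In that case we reset $\theta=h=0$, and eq. (16) again holds.

Apply one step of size $h$ to the pair in eq. (12). The result is

$$G_*=1-t\psi_*,\qquad u_*=f-\psi_*\int f,\qquad \psi_*=\frac\theta{1+\theta t}+\frac h{(1+\theta t)^2}.$$

Lemma A.2 and eqs. (15) and (16) show that $\sigma_*=\sigma_\infty$ and $Y_*=Y_\infty$ on $[0,t_1]$. Here $\int B\,dp_j$ converges by integration by parts and bounded convergence.

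**Step 4: the later layers.** Suppose first that $h=0$. Then $\sigma_\infty=0$, and eq. (9) gives $F_\infty=t/(1+\theta't)$ for some $\theta'$. So $G_\infty=1/(1+\theta't)$ and $\psi=\theta'/(1+\theta't)$, which has the required form.

Now suppose that $h\ne0$. By eq. (9), $1/F_\infty-1/F_*$ is a constant $\theta'$. Also $J_\infty/F_\infty=J_*/F_*$, since the two sides have the same derivative and the same limit $f(0)$ at $0$. Because $u/G=(J+Y)/F$, we get

$$\frac{u_\infty}{G_\infty}-\frac{u_*}{G_*}=\theta'\,Y_* .$$

At $t_1$ the left side is zero, while $Y_*(t_1)=\frac16\int_0^{t_1}B\,d\big((1-v)^2\big)>0$. So $\theta'=0$. Thus $F_\infty=F_*$, $G_\infty=G_*$ and $\psi=\psi_*$ on $[0,t_1]$. $\square$

**Necessity in Theorem 4.2.** Take stacks with errors $\varepsilon_r\to0$ and gains bounded away from zero. Pass to a subsequence with $\gamma_r\to\gamma$, and apply Lemma A.1 to each stack.

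Suppose that $\gamma\ne0$. This covers the case of a fixed gain. Lemma A.5 applies to $\psi=\gamma\varphi$, and the resulting identity extends from a neighborhood of $0$ by analyticity. If $\theta\le-1$, its right side has a pole in $(0,1]$, which is impossible. Hence $\varphi=\gamma^{-1}\psi_{\theta,h}$ with $\theta>-1$.

Suppose that $\gamma=0$, and write $\varphi=\sum_a\varphi_at^a$ near $0$. Apply eq. (11) with $K=-\gamma_r\varphi$ and $e=|\gamma_r|\varepsilon_r$. Since $\sigma^K=O(|\gamma_r|)$, we get $D^K(t)/\gamma_r\to0$. By part 1 of Lemma A.4,

$$\sum_a\varphi_a\frac{a(a-1)}{2(a+2)(a+3)}t^{a+3}=0$$

for all small $t$. So $\varphi$ is affine.

**Sufficiency in Theorem 4.2.** Theorem 4.1, read out with gain $c$, approximates $c\,\psi_{\theta,h}$. This includes all constant $\varphi$. For $\varphi=\alpha+\beta t$ with $\beta\ne0$, take $c=\beta/\theta^2$ and $h=-\theta+\alpha/c$. As $\theta\to0$,

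$$c\,\psi_{\theta,h}(t)=\alpha+\beta t+O(\theta)$$

uniformly on $[0,1]$. Since $\|b\|\le\|y\|$, changing $\varphi$ changes the error by at most the uniform distance between the two functions. Choose $\theta$ small and then $N$ large. $\square$

## A.6 Proof of Theorem 4.3

Suppose the error is at most $\varepsilon\le c_0/100$. Lemma A.1 gives a chain that approximates $K=-\gamma\eta e^{-\eta(t-s)}$ with error $|\gamma|\varepsilon\le1/100$.

The functions $\sigma^K$ and $D^K$ are jointly analytic in $(\gamma,t)$ near $[-1/c_0,1/c_0]\times\{0\}$, and they vanish at $\gamma=0$. So part 2 of Lemma A.4 gives, uniformly for $|\gamma|\le1/c_0$,

$$\sigma^K=O(|\gamma|t^2),\qquad D^K=-\tfrac18\gamma\eta^2t^4+O(|\gamma|t^5).$$

Substitute in eq. (11) and divide by $|\gamma|$. For all small $t$,

$$\eta^2t^4/8\le Ct^5+C\varepsilon,$$

where $C$ depends only on $\eta$ and $c_0$. Fix $t$ so small that $Ct\le\eta^2/16$. Then $\varepsilon\ge\eta^2t^4/(16C)$. $\square$

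## A.7 Proof of Theorem 5.1

Set $S=0$ in every SSD sublayer.

**Spectral algorithms.** Embed $(x,y)$ as $(x,y,r,o)=(x,y,x,0)$. Choose $Q$ so that $z_j^\top Qz_i=x_j^\top r_i$. In layer $l$, choose $P$ so that $Pz_j=(0,0,-x_j,\alpha_ly_j)$. The coordinates $x$ and $y$ never change. At the query, the layer performs

$$(r,o)\mapsto\big((I-M-qq^\top)r,\ o+\alpha_lb^\top r\big).$$

After $N$ layers, $o=b^\top\pi(M+qq^\top)q$, where $\pi(t)=\sum_{l<N}\alpha_l(1-t)^l$ is an arbitrary polynomial of degree below $N$. Letting $\rho\to0$, the error is at most $\max_{[0,1]}|\pi-\varphi|$.

By Bernstein's theorem, a function analytic on a neighborhood of $[0,1]$ has polynomial approximations of degree below $N$ with uniform error at most $Ce^{-\kappa N}$ (Trefethen, 2013, Theorem 8.2). This proves the claim.

**SGD.** Extend $y$ by a final zero and put $x_{k+1}=q$. Let $A$ be the lower triangular matrix with $A_{ij}=x_i^\top x_j$ for $j\le i$, and let $A_0$ be its strictly lower part. The SGD residuals $y_j-x_j^\top w_{j-1}$ form the vector $(I+\eta A_0)^{-1}y$. The prediction is therefore

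$$-\sum_{j\ge1}\big((-\eta A_0)^jy\big)_{k+1}.$$

Each term is bounded using

$$|(A_0^jy)_{k+1}|\le\|q\|\sum_{i_1<\dots<i_j\le k}|y_{i_1}|\,\|x_{i_1}\|\prod_{a=2}^j\|x_{i_a}\|^2\le\frac{\|y\|\|q\|}{(j-1)!}.$$

Embed $(x,y)$ as $(x,r,o)=(x,y,0)$. With scores $x_j^\top x_i$, an LSA layer can perform $(r,o)\mapsto(r-Ar,\ o+\alpha_lAr)$ on the whole sequence. So $N$ layers apply to $y$ any polynomial in $A$ of degree at most $N$ without constant term. Choose the first $N$ terms of the series above.

We have $\|A-A_0\|\le\rho^2$. The last rows of $A$ and $A_0$ have norm $O(\|q\|)$ and differ by at most $\rho\|q\|$. So replacing $A_0$ by $A$ has no effect as $\rho\to0$. The error is at most $\sum_{j>N}|\eta|^j/(j-1)!$, which decays faster than geometrically. $\square$

## A.8 Proof of Theorem 5.2

The upper bound $O(1/\varepsilon)$ is Theorem 4.1 with $\theta=1/\lambda$ and $h=0$. For the hybrid, take $\alpha_l=(1+\lambda)^{-l-1}$ in section A.7. The tail of the geometric series is at most $\lambda^{-1}(1+\lambda)^{-N}$.

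For the lower bound, let $\theta=1/\lambda$. Consider a stack with $|c|\ge c_0$ and error at most $\varepsilon$. By Lemma A.1, a chain of the same length approximates

$$K_\gamma=-\frac{\gamma\theta}{1+\theta t}$$

with error $|\gamma|\varepsilon$.

**The gain tends to one.** Let $\gamma_*$ be any limit of $\gamma$ along stacks whose errors tend to zero. By section A.5, $\gamma_*=0$ would make $1/(\lambda+t)$ affine, so $\gamma_*\neq0$. Then $\gamma_*\theta/(1+\theta t)=\psi_{\theta',h}$ for some $\theta'$ and $h$. Comparing poles gives $\theta'=\theta$, $h=0$ and $\gamma_*=1$. Hence $\gamma\to1$ as $\varepsilon\to0$, uniformly over the stacks under consideration.

**The gain is $1+O(\varepsilon)$.** By eq. (12), both $\sigma^{K_\gamma}$ and $D^{K_\gamma}$ vanish at $\gamma=1$. By part 3 of Lemma A.4,

$$D^{K_\gamma}(t)=\frac{\theta^3}{20}(-\gamma+3\gamma^2-2\gamma^3)\,t^5+O(t^6),$$

and this function is jointly analytic in $(\gamma,t)$. Its derivative in $\gamma$ at $\gamma=1$ is $-\theta^3t^5/20+O(t^6)$. Fix $t\in(0,1/2]$, depending only on $\lambda$, such that this derivative is nonzero and $2\theta t\le1/100$. For $\gamma$ near $1$,

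$$|D^{K_\gamma}(t)|\ge\kappa|\gamma-1|,\qquad |\sigma^{K_\gamma}(t)|\le C|\gamma-1| .$$

Equation (11) now gives $\kappa|\gamma-1|\le C|\gamma-1|^{3/2}+C\varepsilon$. For small $\varepsilon$, it follows that $|\gamma-1|\le C\varepsilon$. The first bound in eq. (11) then gives $\sigma_N(t)\le C\varepsilon$.

**Counting layers.** We have $G_N(t)=(1+\theta t)^{-1}+O(\varepsilon)$, so $|\log G_N(t)|\ge\kappa$ for small $\varepsilon$. By eq. (10) and Cauchy–Schwarz,

$$\kappa\le\sum_l|\log v_l(t)|\le2\sum_l|1-v_l(t)|\le2\Big(N\sum_lp_l(t)\Big)^{1/2}\le2\sqrt{6N\sigma_N(t)}\le C\sqrt{N\varepsilon}.$$

Therefore $N=\Omega(1/\varepsilon)$. $\square$
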